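\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Q{\mathbb{Q}}
\newcommand\E{\mathbb{E}}
\newcommand\HS{\mathrm{HS}}
\DeclareMathOperator\Tr{Tr}

\title{On the Learnability of Deep Sparse ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Learning a neural network is intractable in the worst case, which raises the question of whether random networks are easier. For sparse random networks, existing algorithms either stop at logarithmic depth or require the network to be linear. We show that randomly pruned ReLU networks with ternary weights can be learned in polynomial time at every polynomial depth. For width $n$, the result covers average degrees $d$ from $\operatorname{polylog}n$ to $\sqrt n/\operatorname{polylog}n$ and requires $d^2\operatorname{polylog}n$ outputs. The learner sees only noiseless random examples, drawn from any fixed distribution whose inputs carry enough random low-order bits. It returns a network of the same architecture that agrees exactly with the target on all but an $\varepsilon$ fraction of inputs. The proof rests on an exact factorization of the input-output Jacobian, by which a single example reveals the whole subnetwork that it activates.
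\end{abstract}

\maketitle

\section{Introduction}

Deep networks are fitted to data routinely, yet few classes of them are known to be learnable in polynomial time. Recent fully polynomial guarantees concern a single hidden layer \cite{DDWZ}. The algorithm of \cite{CKM} allows any depth, but its running time is exponential in the size of the network. Hardness results use carefully designed weights, and this led Daniely, Srebro and Vardi \cite{DSV1} to ask whether \emph{random} networks can be learned efficiently.

For dense Gaussian networks of constant depth, the same authors obtained error $\varepsilon$ in time $(\text{size})^{\operatorname{poly}(1/\varepsilon)}$ \cite{DSV2}. Their input distribution is fixed before the weights are drawn. Without that convention, even random networks are hard to learn \cite{DV}. At larger depth the evidence has been mostly negative: random sign networks of superlogarithmic depth are hard for statistical query algorithms \cite{DGKP}. Other positive results give the learner additional help, such as gradient queries for one hidden layer \cite{MSDH}, value queries at depth three \cite{DG}, or labels for intermediate concepts \cite{Dan}.

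The work closest to ours concerns sparse random networks, of width $n$ and degree $d\ll n$. Arora, Bhaskara, Ge and Ma \cite{ABGM} learned generative threshold networks of this kind one layer at a time, up to depth $O(\log_d n)$. Neyshabur and Panigrahy \cite{NP} reached depth $\tilde O(\sqrt n/d)$ for $d\le\tilde O(n^{1/6})$, but only for \emph{linear} networks with random signed weights and well-conditioned layers. They left open the reconstruction of nonlinear networks of large depth.

We solve this problem for ReLU networks observed through labelled examples, in two forms:
\begin{itemize}
\item \emph{Reconstruction from one example}: a single pair $(x,f(x))$ yields, in polynomial time, every weight between the neurons that are active at $x$, in all layers (Theorem~\ref{thm:one}).
\item \emph{Learning from random examples}: at depth $L$, about $Ln^2/\varepsilon$ examples yield, in polynomial time, a network that equals $f$ outside a set of probability $\varepsilon$ (Theorem~\ref{thm:pac}).
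\end{itemize}
Both results hold at every polynomial depth, including depths much larger than the width. They follow from a factorization theorem for products of rectangular sparse matrices (Theorem~\ref{thm:factor}).

We study the network
\begin{equation}\label{eq:net}
h_0(x)=x\in\R^n,\qquad h_l(x)=\phi(W_lh_{l-1}(x))\quad(1\le l<L),\qquad f(x)=W_Lh_{L-1}(x)\in\R^k,
\end{equation}
where $\phi(z)=\max(z,0)$ and $L\ge2$. Put $p=d/n$. A random matrix or vector is called \emph{sparse} if its entries are independent, equal to $1$ and to $-1$ with probability $p/2$ each, and equal to $0$ otherwise. The layers are independent. The hidden layers $W_1,\dots,W_{L-1}$ are sparse $n\times n$ matrices, and the readout $W_L$ is a $k\times n$ matrix of independent uniform signs. This is the network obtained by pruning the hidden layers of a Gaussian network at random and keeping only the signs of the weights. We omit the usual factor $\sqrt{2/d}$ in each hidden layer, since it only multiplies $f$ by a known constant.

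Let $A_l(x)$ be the support of $h_l(x)$ for $1\le l<L$, and let $A_0(x)=[n]$ and $A_L(x)=[k]$. The \emph{active subnetwork} at $x$ consists of the submatrices $M_l=W_l[A_l(x),A_{l-1}(x)]$. Then
\[
f(x)=J(x)\,x,\qquad J(x):=M_LM_{L-1}\cdots M_1,
\]
and $J(x)$ is the Jacobian of $f$ whenever no hidden pre-activation vanishes at $x$. Its entries, like those of the partial products, are integers of absolute value at most $n^{L-1}$.

The integers $n,L,k,d$ and an integer confidence parameter $t$ are known to the learner. We always assume that
\begin{equation}\label{eq:range}
t\ge C_0\log(nL),\qquad t^{12}\le d\le\frac{\sqrt n}{t^7},\qquad d^2t^4\le k\le n,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. For polynomial depth one may take $t=O(\log n)$. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve absolute constants that do not depend on $C_0$. An event is \emph{likely} if it fails with probability at most $n^Ce^{-t}$. We take union bounds over $n^{O(1)}$ likely events without comment. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_{\HS}$, $\|\cdot\|_{\max}$ for the operator, Hilbert--Schmidt and largest-entry norms. The orthogonal projection onto a subspace $V$ is $P_V$.

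\begin{definition}[Generic input]
Let $H=2^nn^{2L}$. A point $x\in\Q^n$ is generic if $\langle z,x\rangle\ne0$ for every nonzero $z\in\Z^n$ with $\|z\|_\infty\le H$.
\end{definition}

This is our only condition on the inputs. Suppose that each coordinate of a random input, given the others, takes no value with probability above $2^{-B}$. By a union bound over $z$, the input is generic except with probability $(2H+1)^n2^{-B}$. This is at most $\eta$ for some $B=O(n^2+nL\log n+\log(1/\eta))$. The condition therefore covers Gaussian or uniform inputs recorded to polynomially many bits. It also covers an \emph{arbitrary} distribution once $B$ random low-order bits are appended to each coordinate before labelling.

\section{Jacobian at a Generic Input}

We first reduce reconstruction to a problem about independent matrices. Both steps use known techniques. The first is the lattice method of Lagarias and Odlyzko \cite{LO} and Frieze \cite{Fri}, which Gamarnik and Zadik \cite{GZ} applied to linear regression from one sample.

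\begin{lemma}[One label determines the Jacobian]\label{lem:lll}
If $x$ is generic, then $J(x)$ can be computed from $(x,f(x))$ in time polynomial in $n$, $L$ and the bit length of $x$.
\end{lemma}

\begin{proof}
After clearing denominators we may assume that $x\in\Z^n$. Let $g$ be a row of $J(x)$ and let $y=\langle g,x\rangle$ be the corresponding output. Consider the lattice of rank $n+1$ formed by the vectors
\[
\bigl(z,\ z_0,\ 2^nn^L(\langle z,x\rangle-z_0y)\bigr),\qquad (z,z_0)\in\Z^{n+1}.
\]
It contains $(g,1,0)$, which has length at most $n^L$. The LLL algorithm \cite{LLL} finds, in polynomial time, a nonzero lattice vector at most $2^{n/2}$ times as long as the shortest one. The last coordinate of this vector must vanish, so $\langle z-z_0g,x\rangle=0$. Moreover $\|z-z_0g\|_\infty\le2^{n/2}n^L(1+n^{L-1})\le H$. Genericity gives $z=z_0g$. Hence $z_0\neq0$ and $g=z/z_0$.
\end{proof}

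The active sets depend on the weights. We remove this dependence by the sign symmetrization of Hanin and Nica \cite{HN}. Discrete weights allow a pre-activation to be exactly zero, and we call this a \emph{tie}. For $1\le l<L$, let $\tilde A_l$ consist of $A_l(x)$ together with each tied neuron of layer $l$, included independently with probability $1/2$. Let $E_l$ be a diagonal matrix of fresh uniform signs indexed by $\tilde A_l$. For $l\in\{0,L\}$ put $\tilde A_l=A_l(x)$ and $E_l=I$. Define
\begin{equation}\label{eq:sym}
n_l=|\tilde A_l|,\qquad X_l=\bigl(E_l\,W_l[\tilde A_l,\tilde A_{l-1}]\,E_{l-1}\bigr)^\top\in\R^{n_{l-1}\times n_l}.
\end{equation}

\begin{lemma}[Independent factors]\label{lem:sym}
Fix $x$. The sizes $n_1,\dots,n_{L-1}$ are independent $\operatorname{Bin}(n,1/2)$ variables. Given these sizes, $X_1,\dots,X_L$ are independent, $X_l$ is sparse for $l<L$, and $X_L$ has independent uniform signs. If there are no ties, then $J(x)^\top=X_1\cdots X_L$.
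\end{lemma}

\begin{proof}
Fix $l<L$ and condition on the weights, coins and signs of the earlier layers. The rows of $W_l$, restricted to $\tilde A_{l-1}$, are independent and have a symmetric law $\nu$. A row with value $w$ is included in $\tilde A_l$ with a probability $\pi(w)$ that satisfies $\pi(w)+\pi(-w)=1$. The probability that a row is included, and equals $w$ after multiplication by its fresh sign, is therefore
\[
\tfrac12\nu(w)\pi(w)+\tfrac12\nu(-w)\pi(-w)=\tfrac12\nu(w).
\]
So $\tilde A_l$ is a uniform subset of $[n]$, and given this subset the signed rows are independent with law $\nu$. Multiplication by $E_{l-1}$ preserves $\nu$. The readout is independent of everything before it, and its law is also invariant under sign changes. The last assertion follows from $E_l^2=I$.
\end{proof}

\section{Factorization of Jacobian Products}

In this section $n_0=n$, $n_L=k$, and $n_1,\dots,n_{L-1}$ are fixed integers with $|n_l-n/2|\le\sqrt{nt}$. The algorithm does not know these integers. The matrices $X_l$ have the conditional law of Lemma~\ref{lem:sym}. Set
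\[
\kappa=d^2t^4,\qquad \alpha=\frac\kappa n\le t^{-10},\qquad \sigma=\frac1{dt^5},\qquad\tau=200\sigma.
\]
A subspace $V\subset\R^b$ is \emph{flat} if $\dim V=\kappa$ and $\|P_V-\frac\kappa bI\|_{\max}\le\alpha t^{-3}$. A subspace $K$ is \emph{thin} if all diagonal entries of $P_K$ are at most $\tau$. Every subspace of a thin space is thin.

\begin{theorem}[Exact factorization]\label{thm:factor}
There is a deterministic algorithm, running in time polynomial in $n$ and $L$, for which the following holds with probability at least $1-Ln^Ce^{-t}$. Given the product $X_1\cdots X_L$, it returns
\[
\widehat X_l=\Sigma_{l-1}^\top X_l\Sigma_l,\qquad 1\le l\le L,
\]
where the $\Sigma_l$ are signed permutation matrices, and $\Sigma_0$ and $\Sigma_L$ are identities. On the same event, $\ker(X_1\cdots X_l)$ is thin for every $l<L$.
\end{theorem}

As in \cite{NP}, we find the Gram matrix of the first unknown factor by rounding, decode that factor, and remove it. Two difficulties arise. First, the singular values of a long product spread apart, so the Gram matrix of the product stops resembling that of its first factor. We therefore discard the singular values and keep only the span of $\kappa$ columns. Second, ReLU makes the factors rectangular, so a recovered factor cannot in general be inverted. Whatever lies in the kernel of the recovered product is lost, and we must show that this loss is harmless.

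As in the analysis of pruned Jacobians in \cite{DHSSY}, we condition on all layers but one, which leaves a single random matrix between two deterministic ones. For us the right-hand matrix contributes a flat range and the left-hand matrix a thin kernel. Each layer restores both properties with the same constants, so depth enters only through a union bound.

We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tro} in the following form. Let $Z_i$ be independent centered matrices with at most $n$ rows and columns. If $\|Z_i\|\le R$, and both $\|\sum\E Z_iZ_i^\top\|$ and $\|\sum\E Z_i^\top Z_i\|$ are at most $v$, then it is likely that
\begin{equation}\label{eq:bern}
\Bigl\|\sum Z_i\Bigr\|\lesssim\sqrt{vt}+Rt.
\end{equation}
For a sparse $a\times b$ matrix with $n/3\le a,b\le n$, the following event is likely.
\begin{itemize}
\item[(S)] Every row has $pb+O(\sqrt{dt})$ nonzero entries, and every column has $pa+O(\sqrt{dt})$. The supports of any two rows, or of any two columns, share at most $t$ positions.
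\end{itemize}
The counts follow from \eqref{eq:bern}, and a given overlap exceeds $t$ with probability at most $(np^2)^t\le e^{-t}$.

\begin{lemma}[Forms in sparse vectors]\label{lem:forms}
Let $\xi,\xi'$ be independent sparse vectors. Let $F$ be a deterministic matrix with at most $n$ rows and columns, whose columns have length at most $\rho$. Put
\[
\mathcal E(F)=pt\|F\|_{\HS}+t^{3/2}\sqrt p\,\rho+t^2\|F\|_{\max}.
\]
The following bounds are likely, where $F$ is symmetric in (b) and (c), and positive semidefinite in (d).
\begin{enumerate}
\item[(a)] $|F\xi|\lesssim\sqrt{pt}\,\|F\|_{\HS}+t\rho$.
\item[(b)] $|\xi^\top F\xi'|\lesssim\mathcal E(F)$.
\item[(c)] $|\xi^\top F\xi-p\Tr F|\lesssim\mathcal E(F)+(pt\sum_jF_{jj}^2)^{1/2}$.
\item[(d)] $|\xi^\top F\xi-p\Tr F|\le\frac12p\Tr F+Ct^2(p\|F\|+\|F\|_{\max})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:bern} for the vectors $\xi_jFe_j$. Applied to the rows of a symmetric $F$, it gives $\|F\xi'\|_\infty\lesssim\sqrt{pt}\,\rho+t\|F\|_{\max}$. Given $\xi'$, it also gives $|\xi^\top F\xi'|\lesssim\sqrt{pt}\,|F\xi'|+t\|F\xi'\|_\infty$. Together these bounds prove (b).

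For (c), bound the diagonal terms by \eqref{eq:bern}. For the off-diagonal part $F^\circ$, combine (b) with the decoupling inequality $\mathbb P(|\xi^\top F^\circ\xi|\ge u)\le C\,\mathbb P(C|\xi^\top F^\circ\xi'|\ge u)$ of \cite{dlPM}.

If $F$ is positive semidefinite, then $\sum_jF_{jj}^2\le\|F\|_{\max}\Tr F$ and $\|F\|_{\HS}^2\le\|F\|\Tr F$, and we may take $\rho^2=\|F\|\|F\|_{\max}$. Part (d) then follows from (c) and the arithmetic-geometric mean inequality.
\end{proof}

The next two lemmas control the kernel. They use the leave-one-out method of local spectral laws (see, e.g., \cite{CMS}), for which constant-factor accuracy is enough here.

\begin{lemma}[Resolvent bound]\label{lem:res}
Let $U\in\R^{a\times N}$ be deterministic with orthonormal columns, and let $X$ be a sparse $a\times b$ matrix, where $a\le n$ and $n/3\le b\le n$. Let $\beta\ge p$ and $s$ satisfy
\[
t^{5/2}\beta/d\le s\le1/100,\qquad b-N\le sn,
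\]
and put $\lambda=ds^2$. Write $X_{(i)}$ for $X$ without its $i$th column, and set
\[
G_i=U\bigl(U^\top X_{(i)}X_{(i)}^\top U+\lambda I\bigr)^{-1}U^\top .
\]
Suppose it is likely that $\lambda\|G_i\|_{\max}\le\beta$ for all $i$. Then it is likely that all diagonal entries of $\lambda(X^\top UU^\top X+\lambda I)^{-1}$ are at most $100s$.
\end{lemma}

\begin{proof}
Let $\xi_i$ be the $i$th column of $X$. Put $\theta_i=\xi_i^\top G_i\xi_i$, $R=(U^\top XX^\top U+\lambda I)^{-1}$ and $g=p\Tr R$. By the Sherman--Morrison formula, the $i$th diagonal entry in question is $1-\xi_i^\top URU^\top\xi_i=1/(1+\theta_i)$. Summing over $i$ gives
\begin{equation}\label{eq:self}
\sum_{i=1}^b\frac1{1+\theta_i}=b-N+\lambda\Tr R\le sn+ns^2g.
\end{equation}
The matrix $G_i$ is independent of $\xi_i$. It satisfies $\|G_i\|\le1/\lambda$ and $0\le\Tr G_i-\Tr R\le1/\lambda$. Since $Ct^2(p+\beta)/\lambda\le1/(100s)$, Lemma~\ref{lem:forms}(d) makes it likely that
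\[
\frac g2-\frac1{100s}\le\theta_i\le2g+\frac1{100s}\qquad\text{for all }i.
\]
Suppose that $g\le4/(100s)$. Then $1+\theta_i\le1/(10s)$, so the left side of \eqref{eq:self} exceeds $3sn$ while the right side is below $2sn$. This is impossible. Hence $g>4/(100s)$, and $\theta_i\ge1/(100s)$ for all $i$.
\end{proof}

\begin{lemma}[One-layer kernels]\label{lem:kernel}
Let $N\ge n/3$, and let $a,b\le n$ lie in $[N+\sigma n,N+2\sigma n]$. Let $U\in\R^{a\times N}$ be deterministic with orthonormal columns, and let $X$ be a sparse $a\times b$ matrix. Then it is likely that $U^\top X$ has rank $N$ and a thin kernel.
\end{lemma}

\begin{proof}
Let $X'$ consist of the first $b'$ columns of $X$, where $N\le b'\le b$. We claim that if $t^6/d^2\le s\le t^3/d$ and $b'-N\le sn$, then it is likely that
\begin{equation}\label{eq:lev}
\|P_{\ker(U^\top X')}\|_{\max}\le100s.
\end{equation}
Put $s_1=t^3/d$, $\lambda_1=ds_1^2$ and $T_i=X'_{(i)}X_{(i)}'^{\top}$. Apply Lemma~\ref{lem:res} to the transpose of $X'_{(i)}$, with $U=I$, $\beta=1$ and scale $s_1$. This is allowed because $a-(b'-1)\le2\sigma n+1\le s_1n$, and the hypothesis on $G_i$ always holds with $\beta=1$. It shows that the diagonal of $\lambda_1(T_i+\lambda_1I)^{-1}$ is likely at most $100s_1$.

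For a positive definite $A$ we have $U(U^\top AU)^{-1}U^\top\preceq A^{-1}$, since conjugating the left side by $A^{1/2}$ gives a projection. For $\lambda=ds^2\le\lambda_1$ it follows that
\[
\lambda U(U^\top T_iU+\lambda I)^{-1}U^\top\preceq\lambda(T_i+\lambda I)^{-1}\preceq\lambda_1(T_i+\lambda_1I)^{-1}.
\]
We may therefore apply Lemma~\ref{lem:res} again, now to $U$ and $X'$, with $\beta=100s_1$ and scale $s$. Since $P_{\ker(U^\top X')}\preceq\lambda(X'^\top UU^\top X'+\lambda I)^{-1}$, this proves \eqref{eq:lev}. The choice $b'=b$, $s=2\sigma$ shows that the kernel of $U^\top X$ is thin.

We turn to the rank. Let $\mathcal N_j$ be the space of vectors in the range of $U$ that are orthogonal to the first $j$ columns of $X$. We must show that $\mathcal N_b=0$. Use \eqref{eq:lev} with $b'=N$ and $s=\sigma/t$, which is admissible because $d\ge t^{12}$. The matrix $U^\top X'$ is then square, so taking the trace gives $\dim\mathcal N_N\le100\sigma n/t$.

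Fix a set of $r\le1/p$ rows. A column has exactly one nonzero entry in this set with probability $rp(1-p)^{r-1}\ge rp/3$. The probability that some such set has no such column among the first $N$ is at most $\sum_{r\ge1}n^re^{-rd/9}\le e^{-t}$. So it is likely that every nonzero $v\in\mathcal N_N$ has more than $1/p$ nonzero entries.

A fresh column $\xi$ meets the support of such a $v$ with probability at least $1-1/e$. Flipping one of its signs there shows that $\mathbb P(\langle v,\xi\rangle\ne0)\ge(1-1/e)/2>1/4$. Thus each remaining column lowers $\dim\mathcal N_j$ with conditional probability at least $1/4$, until the dimension is zero. There are at least $\sigma n\ge dt^9$ remaining columns. A binomial variable with that many trials and success probability $1/4$ likely exceeds $\sigma n/8>100\sigma n/t$. Hence it is likely that $\mathcal N_b=0$.
\end{proof}

We now show that the image of a flat space displays the Gram matrix of the layer, even when it is known only modulo a thin space.

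\begin{lemma}[One-layer projections]\label{lem:proj}
Let $n/3\le a,b\le n$. Let $V\subset\R^b$ be flat and $K\subset\R^a$ be thin, both deterministic, and put $\Pi=I-P_K$. Let $X$ be a sparse $a\times b$ matrix, and let $P$ be the projection onto $\Pi XV$. Then it is likely that $P$ has rank $\kappa$ and that, for all $i\ne j$,
\begin{equation}\label{eq:proj}
P_{ii}=\frac\kappa a+O(\alpha t^{-4}),\qquad P_{ij}=\frac{\kappa}{pab}\Bigl((XX^\top)_{ij}+O(1/t)\Bigr).
\end{equation}
In particular, it is likely that $XV$ is flat.
\end{lemma}

\begin{proof}
Let the columns of $Q\in\R^{b\times\kappa}$ be an orthonormal basis of $V$. By flatness, the rows $q_r$ of $Q$ satisfy $|q_r|^2\lesssim\alpha$. Let $\xi_u$ be the rows of $X$, and let $y_u=Q^\top\xi_u/\sqrt{pa}$ be the rows of $Y=XQ/\sqrt{pa}$. Note that $\E Y^\top Y=I$ and $d/3\le pa\le d$. All the estimates below are likely.

\emph{Step 1: the basis $\Pi Y$ is nearly orthonormal.} Lemma~\ref{lem:forms}(a) gives $|y_u|^2\le Ct\alpha$. Apply \eqref{eq:bern} to the matrices $y_uy_u^\top\mathbf 1\{|y_u|^2\le Ct\alpha\}$ after centering, with $R,v\lesssim t\alpha$. Since $|y_u|^2\le n$ always, the truncation changes the mean by at most $n^Ce^{-t}$. We obtain $\|Y^\top Y-I\|\lesssim t\sqrt\alpha\le t^{-4}$.

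Next, $P_KY$ is the sum of the independent matrices $X_{ur}(P_Ke_u)q_r^\top/\sqrt{pa}$. For this sum $R\lesssim\sqrt{\tau\alpha/d}$ and $v\lesssim\alpha+\tau$, so $\|P_KY\|^2\lesssim t(\alpha+\tau)$. Consequently
\[
S:=Y^\top\Pi Y\quad\text{satisfies}\quad\|S-I\|\lesssim t^{-4}.
\]
In particular $P=\Pi YS^{-1}Y^\top\Pi$ has rank $\kappa$.

\emph{Step 2: removing two rows.} Fix $i\neq j$. Let $\Pi_*$ be the $a\times2$ matrix formed by columns $i,j$ of $\Pi$, and let $\Omega$ be the principal $2\times2$ submatrix of $\Pi$ on $\{i,j\}$. Thinness gives $\Omega=I+O(\tau)$. Define
\[
Z:=Y^\top\Pi_*=[\,y_i\ \ y_j\,]\,\Omega-[\,w_i\ \ w_j\,],\qquad w_i:=\sum_{u\ne i,j}(P_K)_{iu}\,y_u,
\]
with $w_j$ defined in the same way. We have $\sum_u(P_K)_{iu}^2\le\tau$ and $|(P_K)_{iu}|\le\tau$. Applying \eqref{eq:bern} to the vectors $X_{ur}(P_K)_{iu}q_r/\sqrt{pa}$ gives $|w_i|\lesssim\sqrt{t\tau\alpha}$, and likewise for $w_j$. Now put
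\[
S_0:=S-Z\Omega^{-1}Z^\top=Y^\top\bigl(\Pi-\Pi_*\Omega^{-1}\Pi_*^\top\bigr)Y.
\]
Rows and columns $i,j$ of the matrix in parentheses vanish. Hence $S_0$, like $w_i$ and $w_j$, does not depend on $\xi_i$ or $\xi_j$. Since $\|Z\|^2\lesssim t\alpha$, we also have $\|S_0-I\|\lesssim t^{-4}$. By the Woodbury identity, the principal submatrix of $P$ on $\{i,j\}$ is
\begin{equation}\label{eq:wood}
Z^\top S^{-1}Z=\Theta-\Theta(\Omega+\Theta)^{-1}\Theta,\qquad\Theta:=Z^\top S_0^{-1}Z.
\end{equation}

\emph{Step 3: the entries of $\Theta$.} Condition on all rows other than $i,j$, and assume the above bounds on $S_0,w_i,w_j$. Let $F=QS_0^{-1}Q^\top-\frac\kappa bI$. The columns of $F$ have length $O(\sqrt\alpha)$. By flatness and $|q_r|^2\lesssim\alpha$,
\[
\|F\|_{\max}\lesssim\alpha t^{-3},\qquad\|F\|_{\HS}\lesssim\sqrt\kappa,\qquad|\Tr F|\lesssim\kappa t^{-4}.
\]
Since $\kappa=d^2t^4$, this gives
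\[
\mathcal E(F)\lesssim\alpha\Bigl(\frac{dt}{\sqrt\kappa}+t^{3/2}\sqrt{\frac d\kappa}+\frac1t\Bigr)\lesssim\frac\alpha t.
\]
Parts (b) and (c) of Lemma~\ref{lem:forms}, together with (S), now yield
\begin{equation}\label{eq:main}
y_i^\top S_0^{-1}y_j=\frac\kappa{pab}\langle\xi_i,\xi_j\rangle+O\Bigl(\frac\alpha{dt}\Bigr),\qquad
y_i^\top S_0^{-1}y_i=\frac\kappa a+O\Bigl(\alpha t^{-4}+\alpha\sqrt{\frac td}\Bigr).
\end{equation}
Let $w,w'\in\{w_i,w_j\}$. The vector $QS_0^{-1}w$ has length $O(|w|)$ and entries $O(\sqrt\alpha\,|w|)$. By Lemma~\ref{lem:forms}(a) and $p\le\alpha$,
\[
|y_i^\top S_0^{-1}w|\lesssim t\sqrt{\frac\alpha d}\,\sqrt{t\tau\alpha}\lesssim\frac\alpha{dt},\qquad |w^\top S_0^{-1}w'|\lesssim t\tau\alpha\lesssim\frac\alpha{dt}.
\]
The same bounds hold with $i$ and $j$ exchanged. Replacing $\Omega$ by $I$ in $Z$ changes $\Theta$ by $O(\tau\alpha)$. Thus $\Theta_{ij}$ and $\Theta_{ii}$ obey the two estimates in \eqref{eq:main}.

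By (S), $|\langle\xi_i,\xi_j\rangle|\le t$. So $\Theta/\alpha$ and $(\Omega+\Theta)^{-1}$ both have diagonal entries $O(1)$ and off-diagonal entries $O(t/d)$. The correction term in \eqref{eq:wood} is then $O(\alpha^2)$ on the diagonal and $O(\alpha^2t/d)$ off it. Since $\alpha\le t^{-10}$, $d\ge t^{12}$ and $\kappa/(pab)\ge\alpha/d$, this proves \eqref{eq:proj}.

Finally, take $K=0$. Then \eqref{eq:proj} and (S) give $\|P_{XV}-\frac\kappa aI\|_{\max}\le C\alpha(t^{-4}+t/d)\le\alpha t^{-3}$.
\end{proof}

It remains to decode a layer from its Gram matrix. Chen, Song, Tao and Zhang \cite{CSTZ} do this for Boolean matrices by building a third-order tensor from the Gram matrix. Our entries are symmetric, so we use order four.

\begin{lemma}[One-layer decoding]\label{lem:decode}
Let $X$ be a sparse $a\times b$ matrix with $n/3\le a,b\le n$. On a likely event, a polynomial-time algorithm recovers the columns of $X$, up to order and signs, from the off-diagonal entries of $\Gamma=XX^\top$. This event is invariant under signed permutations of the rows of $X$.
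\end{lemma}

\begin{proof}
For a set $T$ of four rows, let
\[
\Lambda_T=\sum_{r=1}^b\prod_{i\in T}X_{ir},\qquad\widehat\Lambda_T=\frac1{p(a-4)}\sum_{u\notin T}\prod_{i\in T}\Gamma_{iu}.
\]
We first show that $|\widehat\Lambda_T-\Lambda_T|\lesssim1/t$ is likely. Take $T=\{1,2,3,4\}$ and condition on these rows $\xi_1,\dots,\xi_4$. By (S), we may assume that their supports have size at most $2d$ and pairwise overlaps at most $t$. The terms of the sum over $u$ are independent copies of $\zeta=\prod_{i\in T}\langle\xi_i,\xi\rangle$, where $\xi$ is sparse. Expanding the product gives
\[
\E\zeta=(p-3p^2)\Lambda_T+p^2(\Gamma_{12}\Gamma_{34}+\Gamma_{13}\Gamma_{24}+\Gamma_{14}\Gamma_{23})=p\bigl(\Lambda_T+O(pt^2)\bigr).
\]
Except with probability $(8dp)^t\le e^{-t}$, the vector $\xi$ meets the union of the four supports in at most $t$ positions, and then $|\zeta|\le t^4$. Truncating $\zeta$ at this level changes its mean by at most $n^4e^{-t}$.

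If $\zeta\ne0$, then $\xi$ either meets a position shared by two of the supports, or meets the unshared part of each of the four. So $\mathbb P(\zeta\ne0)\le6tp+(2dp)^4$. By \eqref{eq:bern} and $d^2/n\le t^{-14}$, the sum of the truncated terms likely differs from its mean by at most
\[
C\sqrt{t^9\bigl(td+d^2(d^2/n)^3\bigr)}+Ct^5\lesssim d/t.
\]
This proves the estimate. The event in the statement is the intersection of (S) with $|\widehat\Lambda_T-\Lambda_T|<1/2$ for all $T$. It has the stated invariance, and on it we obtain every $\Lambda_T$ by rounding.

For a set $\Delta$ of three rows, form the vector $c_\Delta=(\Lambda_{\Delta\cup\{u\}})_{u\notin\Delta}$. It is a signed sum of the columns whose support contains $\Delta$, restricted to the rows outside $\Delta$. By (S), there are at most $t$ such columns. If there are none, then $c_\Delta=0$. If there is one, then $c_\Delta$ has between $1$ and $1.1pa$ nonzero entries. If there are at least two, it has at least $2(0.9pa-t^2)>1.5pa$. We can therefore recognize the triples that lie in exactly one column. Call them \emph{simple}. A simple triple gives the support of its column, and gives the entries outside $\Delta$ up to a common sign.

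Every column has two disjoint simple triples. Indeed, choose any two rows of its support. At most $t$ other columns contain both, and together they cover at most $t^2$ rows of that support. Any uncovered third row completes a simple triple, and the construction can be repeated on unused rows.

Distinct columns have distinct supports, so we may group the simple triples by column. For each column take two disjoint simple triples $\Delta,\Delta'$. Align the signs of $c_\Delta$ and $c_{\Delta'}$ at a common nonzero position. Together they give the whole column up to sign.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}]
Write $B_l=X_1\cdots X_l$, $K_l=\ker B_l$ and $\Pi_l=I-P_{K_l}$, with $B_0=I$. For $l<L$, let $V_l\subset\R^{n_l}$ be the span of the first $\kappa$ columns of $X_{l+1}\cdots X_L$. Then $V_{l-1}=X_lV_l$, and $K_{l-1}$, $X_l$, $V_l$ are independent.

\emph{The kernels are thin.} Put $N=\lfloor n/2-3\sigma n/2\rfloor$. By \eqref{eq:range} we have $\sqrt{nt}\le\sigma n/4$. So $\lfloor n/2\rfloor$ and $n_1,\dots,n_{L-1}$ all lie in $[N+\sigma n,N+2\sigma n]$. Apply Lemma~\ref{lem:kernel} to the first $\lfloor n/2\rfloor$ rows of $X_1$, with any fixed $U$. It shows that $B_1$ likely has rank at least $N$ and a thin kernel.

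Now let $2\le l<L$ and suppose that $B_{l-1}$ has rank at least $N$. Condition on $B_{l-1}$, and let the columns of $U$ be $N$ orthonormal vectors in its row space. Then $K_l\subset\ker(U^\top X_l)$ and $\operatorname{rank}B_l\ge\operatorname{rank}(U^\top X_l)$. Lemma~\ref{lem:kernel} therefore gives both properties for $B_l$.

\emph{The ranges are flat.} Let $b=n_{L-1}$, and let $Y$ consist of the first $\kappa$ columns of $X_L/\sqrt b$. Its rows $y_i$ have $|y_i|^2=\kappa/b$. By \eqref{eq:bern}, it is likely that $\|Y^\top Y-I\|\lesssim\sqrt{t\alpha}$ and that $|\langle y_i,y_j\rangle|\lesssim\alpha\sqrt{t/\kappa}$ for $i\ne j$. Since $P_{V_{L-1}}=Y(Y^\top Y)^{-1}Y^\top$, the space $V_{L-1}$ is then flat. Lemma~\ref{lem:proj} passes flatness from $V_l$ to $V_{l-1}$.

\emph{The good event.} For each $l<L$, apply Lemma~\ref{lem:proj} to $(K_{l-1},X_l,V_l)$, conditionally on the other layers, and apply Lemma~\ref{lem:decode} to $X_l$. Also, when $K_{L-1}$ is thin, \eqref{eq:bern} makes it likely that $\|P_{K_{L-1}}X_L\|_{\max}\le C(\sqrt{t\tau}+t\tau)<1/2$. We have used $O(L)$ events. Each fails with conditional probability at most $n^Ce^{-t}$ when its hypothesis holds. We work on their intersection.

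\emph{The algorithm.} Suppose that $\widehat X_1,\dots,\widehat X_{l-1}$ have been found. Their product is $\widehat B=B_{l-1}\Sigma_{l-1}$. Using its Moore--Penrose inverse and the given product $B_L$, compute
\begin{equation}\label{eq:peel}
\widehat B^+B_L=\Sigma_{l-1}^\top\Pi_{l-1}X_l\cdots X_L.
\end{equation}
If $l<L$, let $\widehat P$ be the projection onto the span of the first $\kappa$ columns of this matrix. Its size $a=n_{l-1}$ is known. By \eqref{eq:proj}, (S) and $n_l=\frac n2(1+O(\sqrt{t/n}))$, we have for $i\ne j$
\[
\frac{da}{2\kappa}\,\widehat P_{ij}=\bigl(\Sigma_{l-1}^\top X_lX_l^\top\Sigma_{l-1}\bigr)_{ij}+O(1/t).
\]
Round these numbers to integers and apply Lemma~\ref{lem:decode}. The result is $\widehat X_l=\Sigma_{l-1}^\top X_l\Sigma_l$ for some signed permutation $\Sigma_l$. If $l=L$, rounding \eqref{eq:peel} itself gives $\Sigma_{L-1}^\top X_L$.

The algorithm stops if a stage fails to return a ternary matrix with at most $n$ columns. Every stage starts from the integer matrices $\widehat B$ and $B_L$, whose entries have $O(L\log n)$ bits. Exact rational linear algebra therefore takes polynomial time.
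\end{proof}

\section{Reconstruction from One Example}

We now return to the network \eqref{eq:net}. Thinness of the kernels rules out ties, and positivity of the activations determines the unknown signs.

\begin{theorem}[One example reveals its active subnetwork]\label{thm:one}
Assume \eqref{eq:range} and fix a generic $x$. With probability at least $1-Ln^Ce^{-t}$ over the weights, there are no ties at $x$, and a deterministic polynomial-time algorithm recovers $M_1,\dots,M_L$ from $(x,f(x))$, up to a permutation of the active neurons in each hidden layer.
\end{theorem}

\begin{proof}
Construct the matrices $X_l$ of \eqref{eq:sym}. By Lemma~\ref{lem:sym} and Hoeffding's inequality, $|n_l-n/2|\le\sqrt{nt}$ for all $1\le l<L$, except with probability $2Le^{-2t}$. We may thus work on the event of Theorem~\ref{thm:factor}.

The vector $(X_1\cdots X_l)^\top x$ lists the pre-activations of the neurons in $\tilde A_l$, up to signs. If some $i\in\tilde A_l$ were tied, then column $i$ of $X_1\cdots X_l$ would be orthogonal to $x$. By genericity, this column would vanish. The kernel of $X_1\cdots X_l$ would then contain $e_i$ and would not be thin. So no tied neuron is included in any $\tilde A_l$. Given the weights, each tied neuron is included with probability $1/2$. Hence the probability that a tie exists is at most twice the failure probability above.

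In the absence of ties, Lemma~\ref{lem:lll} computes $J(x)^\top=X_1\cdots X_L$. Theorem~\ref{thm:factor} then gives the matrices $M_l$ up to signed permutations of the hidden neurons. The vector $(\widehat X_1\cdots\widehat X_l)^\top x$ is the corresponding signed permutation of the nonzero entries of $h_l(x)$. These entries are positive, so this vector reveals every sign, and we undo them.
\end{proof}

\section{Learning from Random Examples}

Different examples reveal different subnetworks, each with its own ordering of the neurons. We must match these orderings. We must also choose the weights that no example reveals, without switching on a neuron that should be off.

\begin{theorem}[Learning at every polynomial depth]\label{thm:pac}
Let $\varepsilon,\delta\in(0,1/2)$. Assume \eqref{eq:range} with $t\ge C_0\log(nL/(\varepsilon\delta))$, and put
\[
m=\Bigl\lceil\frac{2Ln^2+\log(2/\delta)}{\varepsilon}\Bigr\rceil.
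\]
Let $\mu$ be any distribution on $\Q^n$, chosen independently of the weights, and let $\eta$ be the mass it gives to non-generic points. A deterministic algorithm, given $m$ independent examples $(x_s,f(x_s))$ with $x_s\sim\mu$, returns a network $\widehat f$ of the form \eqref{eq:net} with weights in $\{-1,0,1\}$ such that
\[
\mu\{x:\widehat f(x)\ne f(x)\}\le\varepsilon
\]
with probability at least $1-\delta-m\eta$ over the weights and the examples. The algorithm does not need to know $\mu$. Its running time is polynomial in $n$, $L$, $m$ and the bit length of the inputs.
\end{theorem}

\begin{proof}
Except with probability $m\eta$, all the inputs are generic. Condition on them and apply Theorem~\ref{thm:one} to each.

\emph{Matching the neurons.} We claim that, with high probability, the following holds for every pair $x,x'$ of sample inputs and every $2\le l\le L$:
\begin{equation}\label{eq:separate}
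\text{any two columns of $W_l$ differ in some row of }A_l(x)\cap A_l(x').
\end{equation}
For $l=L$, this fails with probability at most $n^22^{-k}$. For $2\le l<L$, condition on the earlier layers. The vectors $h=h_{l-1}(x)$ and $h'=h_{l-1}(x')$ are then fixed and have nonnegative entries. Let $w$ be a row of $W_l$ and let $j\ne j'$. The three events
\[
\{\langle w,h\rangle\ge0\},\qquad\{\langle w,h'\rangle\ge0\},\qquad\{w_j=1\}
\]
are increasing in the independent coordinates of $w$. Their probabilities are at least $1/2$, $1/2$ and $p/2$. Harris's inequality \cite{Har} states that increasing events under a product measure are positively correlated. So all three occur with probability at least $p/8$. They occur together with $w_{j'}\ne1$ with probability at least $p/8-p^2/4\ge p/10$.

The rows are independent, so one of them has these properties except with probability $e^{-d/10}$. When there are no ties, that row belongs to $A_l(x)\cap A_l(x')$. Thus \eqref{eq:separate} and all $m$ reconstructions hold except with probability $m^2Ln^Ce^{-t}\le\delta/2$.

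We now match from the output towards the input. The output neurons have known names. Suppose that layer $l\ge2$ has been matched across all examples. Take a neuron of layer $l-1$ in the subnetwork of $x$, and another in the subnetwork of $x'$. We know the outgoing weights of both to $A_l(x)\cap A_l(x')$. By \eqref{eq:separate}, they are the same neuron exactly when these weights agree. This matches layer $l-1$.

After one relabelling of each hidden layer, which does not change $f$, we therefore know all the sets $A_l(x_s)$ and all the blocks $W_l[A_l(x_s),A_{l-1}(x_s)]$.

\emph{Completing the weights.} Define $\widehat W_l$ as follows. Copy every entry that belongs to a known block. If a hidden neuron is active in no example, set its incoming weights to $0$. Set all remaining entries to $-1$.

We show by induction on $l$ that the resulting network has the activations $h_l(x_s)$ on every example. A neuron that is active at $x_s$, or an output neuron, has its true weights from all of $A_{l-1}(x_s)$. It therefore takes its true value. A neuron that is active in no example outputs $0$, which is correct. There remains a neuron that is inactive at $x_s$ but active in another example. If $l=1$, its whole row is known. If $l\ge2$, each of its estimated weights is at most the true weight, and its inputs are nonnegative. Its pre-activation is then at most the true one, so it stays inactive. Hence $\widehat f(x_s)=f(x_s)$ for all $s$.

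\emph{Generalization.} We finish with Occam's argument \cite{BEHW}. There are at most $3^{Ln^2}$ ternary networks of this architecture. For any fixed $f$, the probability that one of them has error above $\varepsilon$ and still fits all $m$ examples is at most $3^{Ln^2}e^{-\varepsilon m}\le\delta/2$. Adding the three failure probabilities completes the proof.
\end{proof}

For example, when $L$, $1/\varepsilon$ and $1/\delta$ are polynomial in $n$, the theorem applies to all degrees between a multiple of $\log^{12}n$ and a multiple of $\sqrt n/\log^7n$. At the lower end, polylogarithmically many outputs suffice. When $d=\lceil n^\gamma\rceil$ with $0<\gamma<1/2$ and $k=n$, it allows depths up to $\exp(n^c)$ for some $c=c(\gamma)>0$, with running time still polynomial in the size of the network.

\section{Conclusion and Limitations}

We have shown that sparse random ReLU networks with ternary weights can be learned from random examples in polynomial time at every polynomial depth. The Jacobian may be very badly conditioned, but its partial products keep flat ranges and thin kernels. These two properties suffice to recover the active part of every layer exactly.

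The method needs discrete weights, exact labels and inputs of high precision, whereas the linear algorithm of \cite{NP} tolerates inverse-polynomial error. We make no claim about noisy labels or gradient-based training, and we have not optimized the logarithmic factors. Our networks have no biases and have a dense readout with at least $d^2t^4$ outputs. The learned network is ternary but need not be sparse. We do not settle the case of a scalar output, the dense Gaussian model of \cite{DSV2}, or the formulation in \cite{NP} with sign activations and unobserved inputs.

\end{document}
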